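# Matroidal Relaxations of Shifted Random Knapsacks: Lower Bounds for Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A matroid that contains the feasible sets of a 0-1 knapsack gives an upper bound on its optimum. Amado & Barcia built one such matroid, found it effective when a large constant is added to random weights, and asked for the best one. We determine how much other matroids can save on these instances.

Take $n$ independent items with profits uniform in $[0,1]$ and weights uniform in $[L,L+1]$, and consider the smallest tree that proves optimality by branching on variables. For $\sqrt n\ll L\ll n$ and typical capacities, with high probability the Amado–Barcia bound needs
$$\exp\Big((\kappa+o(1))\,\frac nL\ln\frac{L^2}{n}\Big)$$
leaves, where $\kappa$ is explicit. The linear programming bound needs $\exp\Theta(\sqrt n)$.

Our main result is that not even the constant $\kappa$ can be improved by using all matroidal relaxations simultaneously at every node. The same holds for all valid inequalities with integer coefficients $o(n/L)$, whereas one inequality with coefficients $O(n/L)$ closes the gap at the root. For $\ln n\ll L=O(\sqrt n)$ the smallest tree has $\exp\Theta(L)$ leaves, with or without matroids.

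**KEYWORDS:** 0-1 knapsack, matroids, branch-and-bound, lower bounds, random instances.

## 1. INTRODUCTION

Consider the 0-1 knapsack problem on the items $\mathcal N=\{1,\dots,n\}$,
$$z=\max\{cx:x\in\mathcal K\},\qquad \mathcal K=\{x\in\{0,1\}^n:ax\le b\}.$$
We identify sets with their incidence vectors and write $a(X)=\sum_{i\in X}a_i$. Items are numbered by decreasing efficiency $c_i/a_i$. The *critical* index $k$ is the one for which $X_f=\{1,\dots,k-1\}$ is feasible and $X_u=\{1,\dots,k\}$ is not. Put
$$s=b-a(X_f),\qquad \Delta=a(X_u)-b,\qquad \theta=s/a_k,\qquad \beta=k/n .$$
The linear programming (LP) bound is $z_{lp}=c(X_f)+\theta c_k$.

A matroid $\mathcal M\supset\mathcal K$ is a *matroidal relaxation*. It gives the bound
$$\min_{u\ge0}\ \max_{x\in\mathcal M}\{cx+u(b-ax)\}=\max\{cx:ax\le b,\ x\in\operatorname{conv}\mathcal M\}\le z_{lp}.$$

Amado & Barcia (1992) construct $\mathcal M$ as follows. They start from $\mathcal G=X_u$ and scan the other items in order. An item joins $\mathcal G$ if, once it is inserted, no $k$-subset of $\mathcal G$ and no $(k-1)$-subset of $\mathcal G\setminus X_f$ is feasible. A set is independent if it has fewer than $k-1$ elements in $\mathcal G$, or has exactly $k-1$ and meets $X_f$.

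Inside a branch-and-bound code this matroid had little effect on purely random problems. It helped considerably once a large constant had been added to all weights. Amado and Barcia asked whether there is a best matroidal relaxation. We study this question on the instances that motivated it, and we judge a relaxation by the enumeration it leaves to be done.

**Definition 1.1:** A *node* is a face $Q$ of $[0,1]^n$, obtained by fixing some variables. A *tree* starts from the whole cube and splits nodes on free variables. It is *complete* if the bound at every leaf is at most $z$. We denote the least number of leaves of a complete tree by

- $T_{lp}$, if the bound at $Q$ is $\max\{cx:x\in Q,\ ax\le b\}$;
- $T_{AB}$, if it is the Amado–Barcia bound for the residual knapsack at $Q$ (the LP bound when there is no critical item, or no free item precedes it);
- $T_{mat}$, if the LP at $Q$ is intersected with the polytopes of *all* matroidal relaxations of the residual knapsack;
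- $T_q$, if the LP at $Q$ receives *all* inequalities $gx\le g_0$ that are valid for $\mathcal K\cap Q$ and have $g\in\{-q,\dots,q\}^n$, where $q\ge1$ is an integer.

A matroid polytope is described by nonnegativity and inequalities with 0-1 coefficients, see Edmonds (1970). Hence
$$T_q\le T_{mat}\le T_{AB}\le T_{lp}.$$

Amado & Barcia (1992) do not specify their generator, and we use the following model.

**Definition 1.2:** In a *shifted random knapsack*, $a_i=L+\alpha_i$, where $L=L(n)\to\infty$ and, before sorting, all $c_i$ and $\alpha_i$ are independent and uniform in $[0,1]$. Fix $\delta\in(0,1/2)$. A capacity is *typical* if $\beta,\theta\in[\delta,1-\delta]$.

Typical capacities fill a fraction $(1-2\delta)^2+o(1)$ of $[0,a(\mathcal N)]$. We write $f\ll g$ for $f=o(g)$ and $f\sim g$ for $f/g\to1$.

**Theorem 1.3:** With probability tending to one, the following hold uniformly over all typical capacities.

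(a) If $L=O(\sqrt n)$, then $\ln T_{lp}=O(L+\ln n)$. If also $L\gg\ln n$ and $q\ll L$, then $\ln T_q=\Omega(L)$.

(b) If $L\gg\sqrt n$, then $\ln T_{lp}\sim\pi\sqrt{2\theta(1-\beta)n/3}$.

(c) If $\sqrt n\ll L\ll n$ and $q\ll n/L$, then
$$\ln T_q\ \sim\ \ln T_{mat}\ \sim\ \ln T_{AB}\ \sim\ \frac{\theta(1-\beta)}{4(1-\theta)}\cdot\frac nL\,\ln\frac{L^2}{n}.$$

(d) If $L=\Omega(n)$, then $T_{AB}=n^{O(1)}$.

Part (c) is the main result. In that range the Amado–Barcia matroid lowers the order of the exponent, and no collection of matroids can then lower even its leading constant.

**Example 1.4:** Let $L=n^{3/4}$ and $\beta,\theta\to1/2$. Then $\ln T_{lp}\sim\pi\sqrt{n/6}$, while $\ln T_{AB}\sim\ln T_{mat}\sim\frac1{16}n^{1/4}\ln n$.

Knapsacks that are themselves matroids can be recognized in polynomial time, see Cerdeira & Barcia (1995). Cardinality bounds were developed by Martello & Toth (1997). Instances with similar weights have become a standard benchmark, see Pisinger (2005), and the influence of the capacity on running times was studied experimentally by Pisinger (1999).

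The closest theoretical results lie on either side of ours. Without a shift the duality gap is $O(\ln^2n/n)$, see Lueker (1982), and LP trees have polynomial size with good probability, see Dey, Dubey & Molinaro (2023). Exponential lower bounds were proved by Chvátal (1980) for random instances with very large weights and profits equal to weights. Hunsaker & Tovey (2005) extended them to simple lifted covers. Specially constructed hard instances appear in Jeroslow (1974), Gu, Nemhauser & Savelsbergh (1999) and Krishnamoorthy & Pataki (2009). Bienstock & McClosky (2012) studied inequalities with small coefficients in the worst case and without branching. Theorem 1.3 has profits independent of the weights, allows every locally valid inequality with small coefficients, and comes with matching upper bounds.

Sections 2 to 4 prove the theorem. Section 5 shows that the restriction on $q$ in (c) is sharp, and that (d) can fail for the customary capacity $b=a(\mathcal N)/2$.

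## 2. THE ITEMS NEAR THE CRITICAL ONE

Put $u=c_k/a_k\le1/L$. We scale the reduced costs and the duality gap by $n$:
$$r_i=n\,|c_i-ua_i|,\qquad \Gamma=n(z_{lp}-z)\le n .$$
Since $z_{lp}=ub+\sum_{i<k}(c_i-ua_i)$, every $x\in[0,1]^n$ satisfies
$$n(z_{lp}-cx)=nu(b-ax)+\sum_{i<k}r_i(1-x_i)+\sum_{i\ge k}r_ix_i. \tag{1}$$

An *exchange* replaces one item of a set by another. It changes the weight by at most 1.

Let $W_m=\{k-m,\dots,k+m-1\}$. Let $Y_m$ consist of $X_f\setminus W_m$ and the $m+1$ lightest items of $W_m$. Thus $Y_m$ is the lightest $k$-set that agrees with $X_f$ outside $W_m$.

From now on $0<\varepsilon\le\delta/100$ is fixed and $n$ is large. Asymptotic equalities are obtained by letting $\varepsilon\to0$ at the end.

We need the following theorem of Lueker (1998). There is a constant $C$ such that, for $0<\tau<1/3$, given at least $C\ln(1/\tau)$ independent uniform variables in $[-1,1]$, with probability at least $1-\tau$ every number in $[-1/2,1/2]$ is within $\tau$ of one of their subset sums.

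**Lemma 2.1:** There is a constant $H$ such that, with $h=\lceil H\ln n\rceil$ and with probability tending to one, the following hold for all $k\in[\delta n,(1-\delta)n]$.

(a) $c_k=1-\beta+o(1)$, and $(1-\varepsilon)|i-k|-h\le r_i\le(1+\varepsilon)|i-k|+h$ for all $i$.

(b) $|a(X_u)-a(Y_m)-m/4|\le3\varepsilon m$ whenever $h\le m\le\delta n/2$.

(c) If $L=O(\sqrt n)$, then for each $\sigma\in[0,L+1]$ there is a set $X$ with $0\le a(X_f)+\sigma-a(X)\le2n^{-2}$ that differs from $X_f$ only at indices within $O(L+\ln n)$ of $k$.

**Proof:** Let $\rho_i=(L+\frac12)c_i/a_i$ and $\rho_0=(L+\frac12)/(L+1)$. For an unsorted item, the pair $(\rho,\alpha)$ has density $\varphi(\alpha)=(L+\alpha)/(L+\frac12)$ on $[0,\rho_0]\times[0,1]$. So $\rho$ has density 1 on $[0,\rho_0]$, and given any such value of $\rho$, the density of $\alpha$ is $\varphi$. Also $\rho\le1+1/(2L)$ always.

Let $U_i$ be the image of $\rho_i$ under the distribution function of $\rho$. Then $U_1>\dots>U_n$ are uniform order statistics. We have $|U_i-\rho_i|\le1/L$, and $U_i=\rho_i$ when $U_i\le\rho_0$.

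For $i<j$, the difference $U_i-U_j$ is distributed as the $(j-i)$-th smallest of $n$ uniform variables. For large $H$, Chernoff's inequality and a union bound give, with probability tending to one,
$$|n(U_i-U_j)-(j-i)|\le\tfrac\varepsilon2(j-i)+\tfrac h2\qquad\text{for all } i<j.$$
Moreover $U_i=1-i/n+o(1)$ uniformly, so $\rho_i=U_i\le\rho_0$ for all $i\ge\delta n/2$. Now $c_k=(1+O(1/L))\rho_k$ and $r_i=(1+O(1/L))\,n|\rho_i-\rho_k|$. For $i<\delta n/2$, replacing $\rho_i$ by $U_i$ causes an error $O(n/L)=o(|i-k|)$. This proves (a).

Condition on values $\rho_i$ with these properties. The $\alpha_i$ with $i\ge\delta n/2$ are then independent with density $\varphi$, and $\varphi\to1$ uniformly. Apply the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound. With probability tending to one, on every interval of at least $h$ such indices the empirical distribution function of the $\alpha_i$ is within $\varepsilon$ of the uniform one.

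It follows that $\alpha(X_u\cap W_m)$ is within $\varepsilon m+1$ of $m/2$. Also the $j$-th smallest $\alpha_i$ in $W_m$ is within $\varepsilon$ of $j/(2m)$, so $\alpha(Y_m\cap W_m)$ is within $\varepsilon m+O(1)$ of $m/4$. As $|X_u|=|Y_m|$, this proves (b).

For (c), fix $k$. Exchanging $k-j$ for $k+j$ adds the weight $d_j=\alpha_{k+j}-\alpha_{k-j}$. For $1\le j\le\delta n/2$ these variables are independent, with density at least $1/4$ on $[-1/2,1/2]$. Each can therefore be generated so that, with probability $1/4$, it is drawn uniformly from that interval. For large $H$, Chernoff's inequality and Lueker's theorem show that both of the following hold with probability $1-O(n^{-2})$:

- every number in $[-1/4,1/4]$ is within $n^{-2}$ of a subset sum of $d_1,\dots,d_h$;
- among the next $h+\lceil600L\rceil$ differences, at least a fraction $1/64$, hence at least $8(L+1)$, lie in $[1/8,1/4]$.

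Starting from $X_f$, make exchanges of the second kind until the unused part $\sigma'$ of $\sigma$ lies in $[0,1/4]$. Then approximate $\sigma'-n^{-2}$ by exchanges of the first kind. A union bound over $k$ ends the proof. □

We assume the conclusions of lemma 2.1, and $\beta\in[\delta,1-\delta]$, from here on. Until proposition 5.2 all arguments are deterministic, which gives the uniformity in $b$.

**Lemma 2.2:** Let $A$ be the set of the $k-1$ most profitable items and $c^*$ the $k$-th largest profit. Then $|c^*-ua_i|\le1/L$ for all $i$, and
$$|A\triangle X_f|=O(n/L+\ln n),\qquad 0\le c(A)-c(X_f)\le|A\triangle X_f|/L .$$

**Proof:** Items $1,\dots,k$ have profit at least $uL$, and items $k,\dots,n$ have profit at most $u(L+1)$. So $c^*$ lies in $[uL,u(L+1)]$, as does every $ua_i$. If $i\in A\triangle X_f$, then $c_i$ lies between $c^*$ and $ua_i$. Hence $|c_i-c^*|\le1/L$ and $r_i\le n/L$. Now use lemma 2.1(a) and $|A|=|X_f|$. □

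**Proposition 2.3:**

(a) If $\theta\ge\delta$ and $\Delta\gg\ln n$, then $\Gamma=\Omega(\min\{\Delta^2,n\})$.

(b) If $L=O(\sqrt n)$, then $\Gamma=O((L+\ln n)^2)$.

(c) If $b$ is typical and $L\gg\sqrt n$, then $A$ is an optimal solution and $\Gamma\sim\theta(1-\beta)n$.

**Proof:** Let $X$ be feasible and put $f=|X\triangle X_f|$. The distances from $k$ of $f$ distinct indices add up to at least $(f^2-1)/4$. So (1) and lemma 2.1(a) give
$$n(z_{lp}-c(X))\ge f^2/5\qquad\text{when } f\gg\ln n. \tag{2}$$
If $|X|=k-1+j$ with $j\ge1$, then $s\ge a(X)-a(X_f)\ge jL-f$. Since $L-s\ge\Delta-1$, we get
$$f\ge j(\Delta-1). \tag{3}$$
If $|X|\le k-1$, then $b-a(X)\ge s-f$. In this case either $f\ge s/2$, or the first term on the right of (1) is at least $nus/2=n\theta c_k/2$. When $\theta\ge\delta$ we have $s\ge\delta\Delta$, and (a) follows.

For (b), insert in (1) the set given by lemma 2.1(c) for $\sigma=s$.

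In (c) we have $s,\Delta\ge\delta L$ and $|A\triangle X_f|=o(L)$. Hence $A$ is feasible and $z_{lp}-c(A)=\theta c_k-o(1)$. By (2) and (3), a feasible set $X$ with at least $k$ items has $z_{lp}-c(X)=\Omega(L^2/n)\to\infty$. Among sets with fewer items, $A$ is the most profitable. □

## 3. A LOWER BOUND FOR ALL MATROIDAL RELAXATIONS

In a matroid, an independent set can be augmented as soon as a larger independent set exists, however unprofitable the larger set may be. We need a version of this fact that produces one point for all matroids at once. The following lemma does this, and also covers coefficients up to $q$. Put $\eta=\lceil q/\varepsilon\rceil$.

**Lemma 3.1:** Let $X\in\mathcal K\cap Q$. Let $D\subset X$ and $E\subset\mathcal N\setminus X$ be sets of at least $2\eta$ free items each. Suppose that every set $X'$ obtained from $X$ by exchanging at most $2\eta$ items of $D$ for items of $E$ has these properties:

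(i) $X'$ is feasible.

(ii) For all $D'\subset D$ and $E'\subset E$ with $|D'|\ge(1-\varepsilon)|D|$ and $|E'|\ge(1-\varepsilon)|E|$, there is a feasible $Y$ with $|Y|=|X|+1$ and $Y\triangle X'\subset D'\cup E'$.

Then the point
$$y=\mathbf 1_X-\frac{\eta}{|D|}\mathbf 1_D+\frac{\eta+1}{|E|}\mathbf 1_E\in Q$$
satisfies every inequality $gx\le g_0$ that is valid for $\mathcal K\cap Q$ and has $g\in\{-q,\dots,q\}^n$.

**Proof:** Let $d\in D$ and $e\in E$ be independent and uniform, and put $\xi=g_e-g_d$. Then $gy=g(X)+\mathbb E g_e+\eta\,\mathbb E\xi$.

Choose $2\eta$ disjoint pairs from $D\times E$ at random, and carry out those exchanges that increase $g$. The expected increase is $2\eta\,\mathbb E\max\{\xi,0\}=\eta\,\mathbb E\xi+\eta\,\mathbb E|\xi|$. Some outcome $X'$ gains at least this much, so
$$gy\le g(X')+\mathbb E g_e-\eta\,\mathbb E|\xi| . \tag{4}$$
If $\mathbb E|\xi|\ge\varepsilon$, then $\eta\,\mathbb E|\xi|\ge q$, and $gy\le g(X')\le g_0$ by (i).

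Otherwise $\Pr(g_d=g_e)>1-\varepsilon$, because $\xi$ is an integer. By independence, each of $g_d$ and $g_e$ then takes some value with probability greater than $1-\varepsilon$. The two values coincide, since otherwise $\Pr(g_d=g_e)<2\varepsilon$. Call this value $v$, and let $D'\subset D$ and $E'\subset E$ be the sets on which $g$ equals $v$.

By (ii), $g_0\ge g(Y)=g(X')+v$. On the other hand,
$$\eta\,\mathbb E|\xi|\ge\eta\Pr(g_d=v)\,\mathbb E|g_e-v|\ge\mathbb E g_e-v .$$
Thus (4) gives $gy\le g(X')+v\le g_0$. □

By lemma 2.1(b), a feasible $k$-set can be reached from $X_f$ inside $W_m$ once $m$ is a little larger than $4\Delta$. We show that a tree must branch many times in this window.

**Proposition 3.2:** Suppose that $\theta\ge\delta$ and $\ln n\ll\Delta\ll n$. Let $\ell=\lfloor4\varepsilon\Delta\rfloor$, and let $p\ge0$ be an integer with
$$p+2\eta+1\le\min\Big\{\ell,\ \frac{\Gamma}{4(1+40\varepsilon)\Delta}\Big\}.$$
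Then $T_q\ge\binom{\ell}{p}$.

**Proof:** Put $m=\lceil4\Delta/(1-24\varepsilon)\rceil$ and $W=W_m$. For large $n$,
$$h,\ell\le\varepsilon m,\qquad m\le\delta n/2,\qquad \ell\le\delta\Delta\le s,\qquad(1+6\varepsilon)m<4(1+40\varepsilon)\Delta .$$

Call a node *good* if it meets three conditions: its fixed variables outside $W$ agree with $X_f$; at most $\ell$ variables of $W$ are fixed; and at most $p$ of these disagree with $X_f$. We first show that the bound at a good node $Q$ exceeds $z$.

*A cheap set in $Q$.* Modify $X_f$ where it disagrees with the fixed variables. Then restore the cardinality $k-1$ by changing at most $p$ free items of $W_{2\ell}$. This is possible because each half of $W_{2\ell}$ has at least $\ell\ge p$ free items.

The resulting set $X\in Q$ arises from $X_f$ by at most $p$ exchanges. By lemma 2.1(a), $r_i\le(1+2\varepsilon)m$ on $W$ and $r_i\le4\varepsilon m$ on $W_{2\ell}$. Therefore
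$$r(X\triangle X_f)\le p(1+6\varepsilon)m. \tag{5}$$

*The hypotheses of lemma 3.1.* Let $D$ and $E$ be the free items of $W\cap X$ and of $W\setminus X$. Both have between $m-\ell$ and $m$ elements. Each $X'$ in the lemma arises from $X_f$ by at most $p+2\eta\le s$ exchanges, so (i) holds.

For (ii), put $V=D'\cup E'$. Then $|W\setminus V|\le\ell+2\varepsilon m\le3\varepsilon m$. Modify $Y_m$ so that it agrees with $X'$ on $W\setminus V$. Then restore the cardinality $k$ by only adding, or only deleting, items of $V$. This is possible because $X'$ has $k-1$ items and, since $|E'|>2\eta$, omits an item of $V$.

The resulting set $Y$ agrees with $X'$ outside $V$. It differs from $Y_m$ in at most $6\varepsilon m$ items, that is, by at most $3\varepsilon m$ exchanges. By lemma 2.1(b),
$$a(Y)\le a(X_u)-(\tfrac14-6\varepsilon)m\le a(X_u)-\Delta=b .$$

*The bound at $Q$.* The point $y$ of lemma 3.1 satisfies
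$$ay\ge a(X_f)-p+L-\eta\ge a(X_u)-\ell>b.$$
So the segment from $X$ to $y$ contains a point $y^*$ with $ay^*=b$. Like both endpoints, $y^*$ satisfies all the inequalities added at $Q$. It differs from $X$ only on $W$, and $\|y^*-\mathbf 1_X\|_1\le2\eta+1$. By (1) and (5),
$$n(z_{lp}-cy^*)\le(p+2\eta+1)(1+6\varepsilon)m<\Gamma .$$
Hence $cy^*>z$, and a good node is never a leaf of a complete tree.

*Counting.* For each $p$-subset $P$ of $\{1,\dots,\ell\}$, walk down a complete tree as follows. At a variable outside $W$, follow $X_f$. At the $j$-th variable of $W$ encountered, disagree with $X_f$ exactly when $j\in P$. Stop after the $\ell$-th such variable. All nodes visited are good, so the walk cannot end earlier. The walks of different sets $P$ separate, so they end in disjoint subtrees. □

**Corollary 3.3:** If $\theta\ge\delta$, $\ln n\ll\Delta=O(\sqrt n)$ and $q\ll\Delta$, then $\ln T_q=\Omega(\Delta)$.

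**Proof:** By proposition 2.3(a), $\Gamma=\Omega(\Delta^2)$. So we may take $p=\lfloor\gamma\Delta\rfloor\le\ell/2$ for a small constant $\gamma>0$. Then $\binom\ell p\ge2^p$. □

**Corollary 3.4:** If $b$ is typical, $\sqrt n\ll L\ll n$ and $q\ll n/L$, then
$$\ln T_q\ge(1-O(\varepsilon))\,\frac{\Gamma}{4\Delta}\ln\frac{L^2}n .$$

**Proof:** Here $\Delta=\Theta(L)$ and $\Gamma=\Theta(n)$, so $\eta\ll\Gamma/\Delta\ll\ell$. Take $p=\lfloor\Gamma/(4(1+41\varepsilon)\Delta)\rfloor$. Then $\ln\binom\ell p\ge p\ln(\ell/p)$, and $\ln(\ell/p)=\ln(L^2/n)+O(1)$. □

## 4. TREES THAT ATTAIN THE BOUND

As in Dey, Dubey & Molinaro (2023), we bound the size of a tree by counting sets of small reduced cost.

Given $J\subset\mathcal N$, branch on the variables of $J$ in a fixed order. Close a node as soon as the variables fixed against $X_f$ have total $r$-value greater than $\Gamma$. By (1), the LP bound of such a node is below $z$. The other leaves have all of $J$ fixed, and we call them *survivors*.

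**Lemma 4.1:** For every $\lambda>0$ this tree has at most $(n+1)\,e^{\lambda\Gamma}\prod_{i\in J}(1+e^{-\lambda r_i})$ leaves.

**Proof:** Survivors correspond to the sets $F\subset J$ with $r(F)\le\Gamma$. Their number $S$ is at most $\sum_{F\subset J}e^{\lambda(\Gamma-r(F))}$. Every internal node has a survivor below it, reached by following $X_f$. So there are at most $nS$ internal nodes and at most $nS+1$ leaves. □

**Proposition 4.2:** We have $\ln T_{lp}\le(1+2\varepsilon)\pi\sqrt{2\Gamma/3}+O(\ln n)$. If $b$ is typical and $L\gg\sqrt n$, then also $\ln T_{lp}\ge(1-O(\varepsilon))\pi\sqrt{2\Gamma/3}$.

**Proof:** For $J=\mathcal N$ the tree above is complete. All but $O(h)$ items have $r_i\ge(1-2\varepsilon)|i-k|$. Since $\int_0^\infty\ln(1+e^{-x})\,dx=\pi^2/12$, lemma 4.1 gives
$$\ln T_{lp}\le\lambda\Gamma+\frac{\pi^2}{6(1-2\varepsilon)\lambda}+O(\ln n).$$
Minimizing over $\lambda$ proves the upper bound.

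For the lower bound we have $\Gamma=\Theta(n)$. Put $t=\lfloor(1-3\varepsilon)\Gamma\rfloor$ and $R=\lfloor\varepsilon\Gamma\rfloor$. The number $\Pi(t)$ of partitions of $t$ satisfies $\ln\Pi(t)\sim\pi\sqrt{2t/3}$, see Hardy & Ramanujan (1918). At most $2t\,\Pi(t-R)=o(\Pi(t))$ of them have a part larger than $R$ or more than $R$ parts.

Pad each of the other partitions with zeros to $t_1\ge\dots\ge t_{k-1}$, and associate with it the set
$$X=\{k-j+t_j:1\le j\le k-1\}.$$
These sets are distinct, have $k-1$ items, and agree with $X_f$ outside $W_R$. Each satisfies $\sum_{i\in X\triangle X_f}|i-k|=t$, whence $|X\triangle X_f|=O(\sqrt n)=o(L)$. So each is feasible, and becomes infeasible when any item is added.

Suppose a leaf contains two of these sets, $X$ and $X'$. An item $e\in X'\setminus X$ is free and lies in $W_R$. Add to $X$ the fraction of $e$ that fills the knapsack. By (1), the resulting point $x$ satisfies
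$$n(z_{lp}-cx)\le(1+\varepsilon)(t+R)+O(h\sqrt n)<\Gamma .$$
This cannot happen in a complete tree. Hence $T_{lp}\ge(1-o(1))\Pi(t)$. □

The matroidal bound does better because the items near $k$ need not be fixed at all.

**Proposition 4.3:** Let $b$ be typical, $L\gg\sqrt n$ and $m=\lfloor\min\{4\Delta/(1+20\varepsilon),\ \delta n/2\}\rfloor$. Then
$$\ln T_{AB}\le(1+O(\varepsilon))\,\frac\Gamma m\ln\frac{m^2}n+\ln(n+1).$$

**Proof:** Note that $m\gg\sqrt n$ and $m=O(L)$. Put $m'=\lfloor(1-\varepsilon)m\rfloor$ and
$$J=\mathcal N\setminus\{k-m,\dots,k+m'-1\}.$$
For $i\in J$ we have $|i-k|\ge m'$ and $r_i\ge(1-2\varepsilon)|i-k|$. So a survivor $Q$ has $f=O(n/m)=o(m)$ variables fixed against $X_f$. We show that the Amado–Barcia bound closes $Q$.

Any $k$-set $Y\in Q$ can be made to agree with $X_f$ outside $W_m$ by at most $f$ exchanges. By lemma 2.1(b),
$$a(Y)\ge a(Y_m)-f\ge a(X_u)-(\tfrac14+4\varepsilon)m>b .$$
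Thus $Q$ contains no feasible $k$-set.

Now extend the items fixed to one to a $(k-1)$-set, using the $j$ most efficient free items. Here $|j-m|\le f$. This set arises from $X_f$ by at most $f=o(L)$ exchanges, so it is feasible. Hence exactly $j$ free items precede the critical item of the residual knapsack.

The number of other free items is $m+m'-j$, which is positive and smaller than $j$. Moreover no $j+1$ free items fit in the residual knapsack. The construction of section 1 therefore accepts every free item into $\mathcal G$, and its matroid has rank $j$. The bound at $Q$ is then at most the largest profit of $k-1$ items. By proposition 2.3(c) this profit is $z$, so the tree is complete.

Put $\Lambda=\ln(m^2/n)\to\infty$, and apply lemma 4.1 with $\lambda=\Lambda/((1-2\varepsilon)m')$. We have
$$\sum_{i\in J}e^{-\lambda r_i}\le2\sum_{t\ge m'}e^{-\Lambda t/m'}\le2e^{-\Lambda}\Big(1+\frac{m'}\Lambda\Big)=O(n/m).$$
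This is $o(\lambda\Gamma)$, and the result follows. □

**Proof of theorem 1.3:** For typical capacities $\Delta\sim(1-\theta)L$.

Part (a) follows from propositions 2.3(b) and 4.2 and corollary 3.3. Part (b) follows from propositions 2.3(c) and 4.2.

In (c), proposition 4.3 has $m\sim4\Delta/(1+20\varepsilon)$. Its term $\ln(n+1)$ is negligible beside $(n/L)\ln(L^2/n)$, as one sees by treating $L\le n^{3/4}$ and $L>n^{3/4}$ separately. So its bound matches corollary 3.4 up to a factor $1+O(\varepsilon)$. Substitute $\Gamma\sim\theta(1-\beta)n$ and let $\varepsilon\to0$.

In (d) we have $m=\Theta(n)$ and $\Gamma\le n$, so proposition 4.3 gives $\ln T_{AB}=O(\ln n)$. □

## 5. OTHER COEFFICIENTS AND OTHER CAPACITIES

The condition $q\ll n/L$ in theorem 1.3(c) cannot be relaxed to $q=O(n/L)$.

**Proposition 5.1:** Let $\sqrt n\ll L\ll n$. With probability tending to one, $T_q=1$ for every typical capacity and every $q\ge11n/((1-\theta)L)$. A single inequality suffices.

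**Proof:** Put $q_0=\lceil10n/\Delta\rceil$. Then $q_0+1\le q$ and $q_0\ll\Delta$. With $A$ and $c^*$ as in lemma 2.2, let $B=\{i:|c_i-c^*|\le c^*/q_0\}$ and define
$$g_i=\begin{cases}q_0+1,& i\in A\setminus B,\\ q_0,& i\in B,\\ q_0-1,& i\notin A\cup B.\end{cases}$$
Items of $B$ have $r_i\le n/q_0+n/L\le\Delta/10+o(\Delta)$. So $|B|\le\Delta/4$ by lemma 2.1(a).

We check that $gx\le g(A)$ is valid. For a feasible set $X$ with $k-1+j$ items,
$$g(X)-g(A)=q_0j-|(X\triangle A)\setminus B| .$$
This is at most zero if $j\le0$. If $j\ge1$, then (3) and lemma 2.2 give
$$|(X\triangle A)\setminus B|\ge j(\Delta-1)-o(\Delta)-\Delta/4\ge j\Delta/2\ge q_0j .$$

Finally, $c_i-(c^*/q_0)g_i$ is nonnegative on $A$ and nonpositive elsewhere. So $A$ maximizes $(c-(c^*/q_0)g)x$ over the cube. Every point of the cube with $gx\le g(A)$ therefore has $cx\le c(A)=z$. □

Test problems often use half the total weight as the capacity. The parity of $n$ then matters, and for even $n$ no shift is large enough to make matroidal bounds reliable.

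**Proposition 5.2:** Let $b=a(\mathcal N)/2$ and $L\gg\sqrt n$, with no upper restriction on $L$.

(a) For odd $n$, $\beta$ and $\theta$ tend to $1/2$ in probability, so theorem 1.3 applies.

(b) Let $q\ll\sqrt n$ and $\zeta>0$. There is $\gamma>0$ such that, for all large even $n$, $T_q\ge e^{\gamma\sqrt n}$ with probability at least $1/2-\zeta$.

**Proof:** Let $j=\lfloor n/2\rfloor$, and let $A$ be the set of the $j$ most profitable items. Lemma 2.2 does not involve $b$. Applied with the index $j+1$, it gives $a(\{1,\dots,j\})=a(A)+o(\sqrt n)$ with probability tending to one.

Before sorting, $A$ is independent of the weights. By the central limit theorem,
$$a(\{1,\dots,j\})-b=(j-n/2)L+Z_n\sqrt{n/48},$$
where $Z_n$ converges in law to a standard normal variable.

For odd $n$, the right side divided by $L$ tends to $-1/2$ in probability. This proves (a).

For even $n$, choose $\tau>0$ so that, for large $n$, the right side lies in $[\tau\sqrt n,\sqrt n/\tau]$ with probability at least $(1-\zeta)/2$. On this event $k=n/2$, $\Delta=\Theta(\sqrt n)$ and $\theta\to1$. Lemma 2.1 and corollary 3.3 now give (b). □

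## 6. CONCLUSIONS

For typical capacities, adding a constant to random weights first makes a knapsack harder for matroidal bounds and then easier. The smallest trees are polynomial when $L\to\infty$ with $L=O(\ln n)$. They reach $\exp\Theta(\sqrt n)$ at $L=\Theta(\sqrt n)$, and are polynomial again for $L=\Omega(n)$. Throughout $\sqrt n\ll L\ll n$, the relaxation of Amado and Barcia already attains the best exponent available to matroids, to first order.

These statements concern the smallest trees that branch on variables. The lower bounds apply to every variable selection rule, while the upper bounds use the branching of section 4 and need not hold for a given code. Other methods escape the lower bounds: dynamic programming solves knapsacks with independent uniform profits in expected polynomial time, see Beier & Vöcking (2004). We have not determined the leading constants for $\ln n\ll L=O(\sqrt n)$, where a better matroid might still gain a constant factor in the exponent.

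## REFERENCES

Amado L.; Barcia P. (1992), *Greedy solvable knapsacks: identification and relaxations*, Working Paper 182, Universidade Nova de Lisboa.

Beier R.; Vöcking B. (2004), *Random knapsack in expected polynomial time*, J. Comput. System Sci. 69, 306-329.

Bienstock D.; McClosky B. (2012), *Tightening simple mixed-integer sets with guaranteed bounds*, Math. Programming 133, 337-363.

Cerdeira J.O.; Barcia P. (1995), *When is a 0-1 knapsack a matroid?*, Portugaliae Mathematica 52, Fasc. 4.

Chvátal V. (1980), *Hard knapsack problems*, Operations Research 28, 1402-1411.

Dey S.S.; Dubey Y.; Molinaro M. (2023), *Branch-and-bound solves random binary IPs in poly(n)-time*, Math. Programming 200; arXiv:2007.15192.

Edmonds J. (1970), *Submodular functions, matroids, and certain polyhedra*, in Combinatorial Structures and their Applications, Gordon and Breach, 69-87.

Gu Z.; Nemhauser G.L.; Savelsbergh M.W.P. (1999), *Lifted cover inequalities for 0-1 integer programs: complexity*, INFORMS J. Computing 11, 117-123.

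Hardy G.H.; Ramanujan S. (1918), *Asymptotic formulae in combinatory analysis*, Proc. London Math. Soc. 17, 75-115.

Hunsaker B.; Tovey C.A. (2005), *Simple lifted cover inequalities and hard knapsack problems*, Discrete Optimization 2, 219-228.

Jeroslow R.G. (1974), *Trivial integer programs unsolvable by branch-and-bound*, Math. Programming 6, 105-109.

Krishnamoorthy B.; Pataki G. (2009), *Column basis reduction and decomposable knapsack problems*, Discrete Optimization 6, 242-270.

Lueker G.S. (1982), *On the average difference between the solutions to linear and integer knapsack problems*, in Applied Probability–Computer Science: The Interface, Vol. 1, Birkhäuser, 489-504.

Lueker G.S. (1998), *Exponentially small bounds on the expected optimum of the partition and subset sum problems*, Random Structures and Algorithms 12, 51-62.

Martello S.; Toth P. (1997), *Upper bounds and algorithms for hard 0-1 knapsack problems*, Operations Research 45, 768-778.

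Pisinger D. (1999), *Core problems in knapsack algorithms*, Operations Research 47, 570-575.

Pisinger D. (2005), *Where are the hard knapsack problems?*, Computers & Operations Research 32, 2271-2284.
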